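# Project Scheduling via Stochastic Programming: A Short Proof of Finiteness

Claude

*Autonomous unpublished manuscript*

**Summary:** CLEEF and GAUL showed that a feasible two-stage project scheduling problem with convex simple recourse costs and finitely many realizations can be solved by a finite sequence of circulation problems whose size does not depend on the number of realizations. We prove this from linear programming duality alone. Among the optimal circulations of a subproblem we take one which violates the optimality test least. A single convex combination then shows that either the test is passed or the next subproblem is strictly cheaper. Any exact circulation algorithm may be used, and the data need not be rational. A separate section treats the original subroutine for rational data.

## 1. Introduction

Let a project be given by an acyclic network of activities, some of which have random completion times, and by a deadline. A duration has to be planned for each activity before its completion time is observed, and deviations from the plan are paid for afterwards. A plan of least expected cost is wanted.

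The deterministic case is a flow problem, see FULKERSON (1961). In the stochastic case the equivalent linear program grows with the number of realizations. CLEEF/GAUL (1982), cited below as CG, confine each duration to an interval between consecutive realizations, which gives a problem of FULKERSON's type on the project network. An optimal circulation of its dual either certifies optimality for the stochastic problem or indicates which intervals to replace by neighbouring ones. Their main result is that this can be organized as a finite procedure with strict improvement from round to round. They refer to CLEEF (1981) for general simple recourse.

The difficulty is degeneracy: the optimal circulation need not be unique, and a bad choice leads to cycling. CG overcome this by modifying the out-of-kilter algorithm of FORD/FULKERSON (1962) and following its phases through three lemmas and two theorems.

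The scheduling problem can also be solved by general methods:

- labeling on monotone curves, see MINTY (1960);
- piecewise linear pivoting with anti-cycling rules, see FOURER (1988);
- for integer data, cost scaling or minimum cuts, see AHUJA/HOCHBAUM/ORLIN (2003) and KOLMOGOROV/SHIOURA (2009);
- local models with two linear pieces per variable, see MEYER (1979).

The last of these readily gives a finite method with small subproblems. Like the others, it does not work with the one-piece subproblems of CG.

Here the subproblems and the test of CG are kept, and their subroutine is replaced by a rule for choosing the circulation. Applying the rule takes one more circulation problem on the same graph. Its proof needs no labels, cuts, bases or integrality. The ideas behind it are old. Moving between adjacent regions of linearity is the piecewise strategy described by GEOFFRION (1970); see ČERNÝ/HLADÍK/RADA (2020) for a version with an auxiliary linear program. Minimizing total infeasibility subject to complementary slackness goes back to DANTZIG/FORD/FULKERSON (1956), and WOLFE (1963) resolves degeneracy by an auxiliary problem. What is offered here is the particular rule and the short proof it permits.

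Section 2 states the model and section 3 proves the optimality test. Section 4 completes the proof of the main result. Section 5, on which that proof does not depend, derives the statements of CG about their own subroutine, one of which needs an additional hypothesis. Section 6 contains examples.

## 2. Formulation of the Problem

Let $(V,X,f)$ be a finite acyclic digraph in which every arc lies on a path from $s$ to $t$. The arc $x$ runs from $f^1(x)$ to $f^2(x)$, and $\lambda>0$ is the deadline. Each arc has a least duration $y_x^0\ge0$ and is of one of two kinds.

A *deterministic* arc has $r_x=0$, a greatest duration $y_x^1\ge y_x^0$, and cost $\Phi_x(\xi)=b_x-o_x\xi$ with $o_x\ge 0$.

A *random* arc has a completion time $Y_x$ with realizations $y_x^1<\dots<y_x^{r_x}$, all of positive probability and greater than $y_x^0$. Its greatest duration is a number $y_x^{r_x+1}>\max\{y_x^{r_x},\lambda\}$, and its expected cost is

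$$\Phi_x(\xi)=b_x-o_x\xi+q_x^+\,\mathsf E(Y_x-\xi)_+ +q_x^-\,\mathsf E(\xi-Y_x)_+,\qquad -q_x^+<q_x^-\le o_x .$$

On $[y_x^j,y_x^{j+1}]$ the function $\Phi_x$ is linear with slope $-\gamma_x(j)$. Here $\gamma_x(0)=o_x$ for a deterministic arc, and termwise differentiation gives

$$\gamma_x(j)=o_x+q_x^+-(q_x^++q_x^-)\,\mathsf P(Y_x\le y_x^j)$$

for a random arc. Hence

$$\gamma_x(0)>\gamma_x(1)>\dots>\gamma_x(r_x)\ge 0. \tag{1}$$

We put $\gamma_x(-1)=+\infty$ and $\gamma_x(r_x+1)=-\infty$.

To express the deadline, add a deterministic arc $x_0$ from $t$ to $s$ with cost $0$ and fixed duration $y_{x_0}^0=y_{x_0}^1=-\lambda$. From now on $x$ ranges over $X\cup\{x_0\}$. For event times $\pi\in\mathbb R^V$ write $\theta_x=\pi_{f^2(x)}-\pi_{f^1(x)}$. The *stochastic project scheduling problem* (SPSP) is

$$C(d)=\sum_x\Phi_x(d_x)=\text{Min!},\qquad d_x\le\theta_x,\qquad y_x^0\le d_x\le y_x^{r_x+1}\quad\text{for all }x. \tag{2}$$

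The constraint for $x_0$ reads $\pi_t-\pi_s\le\lambda$.

A *circulation* is a vector $w\ge0$ on the arcs with inflow equal to outflow at every vertex. For every circulation and every $\pi$,

$$\sum_x w_x\theta_x=0. \tag{3}$$

## 3. Optimality Condition

A *selection* $k$ assigns to each arc an index $k_x\in\{0,\dots,r_x\}$. Write

$$\alpha_x=y_x^{k_x},\quad \beta_x=y_x^{k_x+1},\quad \underline\gamma_x=\gamma_x(k_x+1),\quad \gamma_x=\gamma_x(k_x),\quad \overline\gamma_x=\gamma_x(k_x-1),$$

so that $\underline\gamma_x<\gamma_x<\overline\gamma_x$. Let $P(k)$ be problem (2) restricted to $\alpha_x\le d_x\le\beta_x$. This is a linear program, namely subproblem (10) of CG.

Attach multipliers $w_x\ge0$ to the constraints $d_x\le\theta_x$. Since $\pi$ is free, the dual of $P(k)$ is

$$D(w)=\sum_x\ \min_{\alpha_x\le\xi\le\beta_x}\bigl(\Phi_x(\xi)+w_x\xi\bigr)=\text{Max!},\qquad w\text{ a circulation}. \tag{4}$$

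The term of $x$ has slope $\beta_x$ for $w_x<\gamma_x$ and slope $\alpha_x$ for $w_x>\gamma_x$. Thus (4) is a minimum cost circulation problem on the graph $\tilde G$ obtained by doubling each $x\in X$. The two copies have costs $-\beta_x,-\alpha_x$ and capacities $\gamma_x,\infty$, and $x_0$ has cost $\lambda$. This is problem (25) of CG. Let $W(k)$ be the set of optimal solutions of (4).

**Lemma 1:** *If $P(k)$ is feasible, it has an optimal solution and $W(k)\ne\varnothing$. A feasible solution $(d,\pi)$ of $P(k)$ and a circulation $w$ are both optimal if and only if, for all $x$,*

$$d_x<\theta_x\ \Rightarrow\ w_x=0, \tag{5}$$

$$d_x<\beta_x\ \Rightarrow\ w_x\ge\gamma_x,\qquad\quad d_x>\alpha_x\ \Rightarrow\ w_x\le\gamma_x. \tag{6}$$

**Proof:** A feasible linear program with bounded objective and its dual both attain their optima, and the two values agree. This applies to $P(k)$ because $d$ is bounded. By (3),

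$$C(d)-D(w)=\sum_x w_x(\theta_x-d_x)+\sum_x\Bigl[\Phi_x(d_x)+w_xd_x-\min_{\alpha_x\le\xi\le\beta_x}(\Phi_x(\xi)+w_x\xi)\Bigr].$$

All terms are non-negative, and they vanish exactly when (5) and (6) hold. ■

For the selection $k$, define the *violation* of a circulation by

$$\rho(w)=\sum_x\rho_x(w_x),\qquad \rho_x(w_x)=\operatorname{dist}\bigl(w_x,\,[\underline\gamma_x,\overline\gamma_x]\bigr).$$

**Theorem 1:** *If $(d,\pi)$ is optimal for $P(k)$ and some $w\in W(k)$ has $\rho(w)=0$, then $(d,\pi)$ is optimal for SPSP.*

**Proof:** The function $\Phi_x(\xi)+w_x\xi$ has the slopes $w_x-\gamma_x(j)$. By (1) and $\rho(w)=0$, it is non-increasing to the left of $\alpha_x$ and non-decreasing to the right of $\beta_x$. By (6), $d_x$ minimizes it on $[\alpha_x,\beta_x]$, hence on its whole domain.

Any feasible solution $(\hat d,\hat\pi)$ of (2) has $\sum w_x\hat d_x\le0$ by (3), while $\sum w_xd_x=0$ by (3) and (5). Therefore

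$$C(\hat d)\ \ge\ C(\hat d)+\sum_x w_x\hat d_x\ \ge\ C(d)+\sum_x w_xd_x\ =\ C(d).\qquad■$$

**Remark:** This contains Theorem 1 of CG. Their dual variables satisfy $w_x=\gamma_x-g_x+h_x$ with $g_x,h_x\ge0$. Their test (16) demands $g_x\le\gamma_x-\underline\gamma_x$ and $h_x\le\overline\gamma_x-\gamma_x$, and also $g_x=0$ on random arcs with $k_x=r_x$. So it implies $\rho(w)=0$. Conversely, if $w\in W(k)$ and $\rho(w)=0$, their test holds with $g_x=(\gamma_x-w_x)_+$ and $h_x=(w_x-\gamma_x)_+$. The last demand follows from (6), since $d_x\le\lambda<\beta_x$ on those arcs.

## 4. Sequence of Circulation Problems

Given $w\in W(k)$, define a new selection by

$$k_x'=\begin{cases}k_x+1,& w_x\le\underline\gamma_x\quad(x\text{ is raised}),\\ k_x-1,& w_x\ge\overline\gamma_x\quad(x\text{ is lowered}),\\ k_x,&\text{otherwise.}\end{cases} \tag{7}$$

This is rule (39) of CG, except that an arc also moves in case of equality. The conventions following (1) ensure $0\le k_x'\le r_x$. In particular, only random arcs move, and their intervals have positive length. Primes will mark quantities belonging to $k'$.

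**Theorem 2:** *Let $(d,\pi)$ be optimal for $P(k)$, and let $w$ minimize $\rho$ over $W(k)$. If $\rho(w)>0$, then $(d,\pi)$ is feasible but not optimal for $P(k')$.*

**Proof:** A raised arc has $w_x<\gamma_x$, so (6) gives $d_x=\beta_x=\alpha_x'$. Likewise a lowered arc has $d_x=\alpha_x=\beta_x'$. Hence $(d,\pi)$ is feasible for $P(k')$.

Suppose it is optimal, and take $w'\in W(k')$. Condition (6) for $k'$ gives

$$w_x'\ge\underline\gamma_x\ \text{ on raised arcs},\qquad w_x'\le\overline\gamma_x\ \text{ on lowered arcs}. \tag{8}$$

Consider the circulation $w^\varepsilon=(1-\varepsilon)w+\varepsilon w'$ for small $\varepsilon>0$. It satisfies (5) on all arcs and (6) on unmoved arcs, because $w$ and $w'$ both do. On a raised arc, (6) for $k$ asks only for a value at most $\gamma_x$, and on a lowered arc only for a value at least $\gamma_x$. Since $w$ satisfies these inequalities strictly, so does $w^\varepsilon$. Thus $w^\varepsilon\in W(k)$.

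On an unmoved arc, $w_x$ lies strictly between $\underline\gamma_x$ and $\overline\gamma_x$, so $\rho_x(w_x^\varepsilon)=0$. On a raised arc, (8) gives

$$\rho_x(w_x^\varepsilon)=(\underline\gamma_x-w_x^\varepsilon)_+\le(1-\varepsilon)(\underline\gamma_x-w_x)=(1-\varepsilon)\rho_x(w_x),$$

and the same bound holds symmetrically on a lowered arc. Hence $\rho(w^\varepsilon)\le(1-\varepsilon)\rho(w)<\rho(w)$, contrary to the choice of $w$. ■

The procedure starts from any $k$ for which $P(k)$ is feasible. If SPSP is feasible, $k=0$ will do, because lowering every $d_x$ to $y_x^0$ preserves feasibility.

*First,* solve $P(k)$, obtaining $(d,\pi)$.

*Second,* find $w\in W(k)$ of least violation.

*Third,* stop if $\rho(w)=0$. Otherwise replace $k$ by $k'$ and repeat.

**Theorem 3 (main result):** *Let SPSP be feasible, with real data as in section 2. Each round of the procedure consists of two minimum cost circulation problems on $\tilde G$, which has $|V|$ vertices and $2|X|+1$ arcs whatever the numbers of realizations. The expected cost decreases strictly from round to round. After at most $\prod_x(r_x+1)$ rounds the procedure stops with an optimal solution of SPSP and a circulation passing the test of Theorem 1.*

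**Proof:** The first step solves the circulation problem (4) together with its dual.

Given $(d,\pi)$, Lemma 1 describes $W(k)$ as the set of circulations in which each $w_x$ lies in a prescribed closed interval. On deterministic arcs $\rho_x=0$. On a random arc $\alpha_x<\beta_x$, so at least one premise of (6) holds and the interval lies on one side of $\gamma_x$. There $\rho_x$ is convex with at most two linear pieces, one for each copy of $x$. So the second step is a minimum cost circulation problem on $\tilde G$ with lower and upper bounds and costs $0,\pm1$. It is feasible and bounded below, so its minimum is attained.

By Theorem 2, the optimal value of $P(k)$ falls whenever the procedure continues. Hence no selection occurs twice. At the stop, Theorem 1 applies. ■

## 5. The (M.o.o.k.)-Algorithm

The proof of the main result is complete. We now derive Theorems 2 and 3 of CG, which concern their own update and their modified out-of-kilter (m.o.o.k.) algorithm. We state the algorithm with the two copies of each arc merged, so that the cheaper copy is filled first and emptied last.

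A *state* consists of a selection $k$, a circulation $w$, and times $\pi$ with $\theta_x\ge\alpha_x$ for all $x$. Its durations are $d_x=\min\{\beta_x,\theta_x\}$. Conditions (5) and (6) then read $l_x\le w_x\le u_x$, where

$$l_x=\begin{cases}\gamma_x,&\theta_x<\beta_x,\\0,&\theta_x\ge\beta_x,\end{cases}\qquad u_x=\begin{cases}\infty,&\theta_x=\alpha_x,\\ \gamma_x,&\alpha_x<\theta_x\le\beta_x,\\ 0,&\theta_x>\beta_x.\end{cases}$$

As a function of $\theta_x$, the cost $\Phi_x(d_x)$ has right derivative $-l_x$ and, for $\theta_x>\alpha_x$, left derivative $-u_x$. An arc is *in kilter* if $l_x\le w_x\le u_x$, and *critical* if in addition $\rho_x(w_x)=0$.

While some arc $z$ is out of kilter, start at its head if $w_z<l_z$ and at its tail if $w_z>u_z$. Let $L$ be the set of vertices reachable by using arcs forwards where $w_x<u_x$ and backwards where $w_x>l_x$. Then perform one of three steps.

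**(V)** If the other end of $z$ is not in $L$, increase $\pi$ on $L$ by the least $\vartheta>0$ at which a changing $\theta_x$ reaches $\alpha_x$ or $\beta_x$. Such a $\vartheta$ exists, because $\theta_z$ moves towards one of these values.

**(C)** Otherwise $z$ closes a cycle. Send round it the largest amount for which arcs in kilter stay in kilter, critical arcs stay critical, and no arc out of kilter passes the nearer end of $[l_x,u_x]$.

**(S)** If that amount is zero, a critical arc $x$ blocks the cycle. If it is used backwards, then $w_x=\underline\gamma_x>l_x$, which forces $\theta_x=\beta_x$; increase $k_x$ by one. If it is used forwards, then $w_x=\overline\gamma_x<u_x$, which forces $\theta_x=\alpha_x$; decrease $k_x$ by one.

Step (S) leaves $d$ unchanged. Afterwards $w_x=\gamma_x$ and $\alpha_x\le\theta_x\le\beta_x$, so $x$ is still critical and cannot block again until $w$ changes.

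**Theorem 4:** *Let the data and the state $(k,w,\pi)$ be rational, with all arcs in kilter. Define $k'$ by (7) with strict inequalities, and run the algorithm from $(k',w,\pi)$. It stops with an optimal solution of its final subproblem. Moreover, with $\theta$ referring to the initial $\pi$:*

(a) *If a step (V) occurs, or some raised arc has $\theta_x>\beta_x$, the final schedule is strictly cheaper than that of $(k,w,\pi)$.*

(b) *If no step (V) occurs and every raised arc has $\theta_x<\beta_x'$, the final circulation has violation zero and the final schedule is optimal for SPSP.*

**Proof:** By (6), raised arcs have $\theta_x\ge\beta_x=\alpha_x'$ and lowered arcs have $\theta_x=\alpha_x=\beta_x'$. So $(k',w,\pi)$ is a state, and the old schedule is feasible for $P(k')$. The passage to $k'$ changes durations only on raised arcs with $\theta_x>\beta_x$. These become longer, and strictly cheaper since $\gamma_x'>w_x\ge0$.

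Steps (C) and (S) do not change the cost. In (V), arcs leaving $L$ have $w_x\ge u_x$, hence $\theta_x>\alpha_x$, and arcs entering $L$ have $w_x\le l_x$. The arc $z$ is among these, with strict inequality. So (V) leads to a state and changes the cost by

$$\vartheta\Bigl(\sum_{\text{leaving}}u_x-\sum_{\text{entering}}l_x\Bigr)<\vartheta\Bigl(\sum_{\text{leaving}}w_x-\sum_{\text{entering}}w_x\Bigr)=0 .$$

All times, slopes and flows remain multiples of a fixed $1/N$. Each (V) therefore lowers the bounded cost by at least $1/N^2$. Between such steps, each positive (C) lowers $\sum_x\operatorname{dist}(w_x,[l_x,u_x])$ by at least $1/N$, while (S) preserves this sum and occurs at most $|X|$ times in a row. So the algorithm stops, and Lemma 1 gives optimality for the final subproblem. This also proves (a).

In case (b), the unmoved arcs start critical. A raised arc starts with $w_x<l_x'=\gamma_x'$ and a lowered arc with $w_x>u_x'=\gamma_x'$. As $\pi$ is fixed, such an arc first comes into kilter at $w_x=\gamma_x'$, where it is critical. Steps (C) and (S) keep critical arcs critical. So all arcs end critical, and Theorem 1 applies. ■

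At least one of (a) and (b) always applies. Every run ends at the optimal value of one of finitely many subproblems, so the original procedure of CG is finite too.

**Remark:** Theorem 3(b) of CG is printed without the hypothesis $\theta_x<\beta_x'$. Section 6 shows that it cannot simply be omitted. Their main result is unaffected, because the excluded case gives a strict improvement by (a), as their Theorem 2(b) also shows.

## 6. Example

Take a single random arc from $s$ to $t$ with $y^0=0$, equally likely realizations $1,2,3$, and $b=o=q^-=0$, $q^+=3$. Then $\gamma(j)=3-j$ for $j=0,\dots,3$.

For $\lambda=1$, the optimal flow values are $[0,3]$ for $k=0$ and $[2,\infty)$ for $k=1$. Choosing the values $0$ and $4$ in turn makes rule (7), with weak or strict inequalities, alternate between these selections for ever. So some rule for choosing $w$ is necessary. For $k=0$, a flow of least violation lies in $[2,3]$ and stops the procedure at once.

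For $\lambda=3$, the state $k=0$, $w=0$, $\pi=(0,3)$ is in kilter, and its arc is raised. All arcs are then still in kilter, so the (m.o.o.k.)-algorithm stops without a step (V), at $d=2$. But $\Phi(2)=1>0=\Phi(3)$. This is the case excluded in Theorem 4(b).

Finally, for the five-activity example of CG with $\lambda=9$, the procedure of section 4 runs as follows.

| round | arc | (1,2) | (1,3) | (2,3) | (2,4) | (3,4) |
|---|---|---|---|---|---|---|
| 1 | $[\alpha,\beta]$ | [1,3] | [2,4] | [3,4] | [2,5] | [1,6] |
| | $\gamma$ | 4 | 9 | 5 | 6 | 10 |
| | $[\underline\gamma,\overline\gamma]$ | [3.25,∞) | [6,∞) | [3.5,∞) | [5.7,∞) | [9,∞) |
| | $d$ | 1 | 4 | 3 | 5 | 5 |
| | $w$ | 5 | 5 | 5 | 0 | 10 |
| 2 | $[\alpha,\beta]$ | [1,3] | [4,6] | [3,4] | [5,8] | [1,6] |
| | $\gamma$ | 4 | 6 | 5 | 5.7 | 10 |
| | $[\underline\gamma,\overline\gamma]$ | [3.25,∞) | [5,9] | [3.5,∞) | [5.3,6] | [9,∞) |
| | $d$ | 1 | 5 | 4 | 8 | 4 |
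| | $w$ | 9.3 | 6 | 4 | 5.3 | 10 |

In round 1, $\pi=(0,1,4,9)$, the least violation is $6.7$, and the arcs (1,3) and (2,4) are raised. In round 2, $\pi=(0,1,5,9)$, the cost has fallen by $18.1$, and the violation is zero. This is the optimal schedule found by CG.

## References

[1] Ahuja, R. K.; D. S. Hochbaum; J. B. Orlin: Solving the Convex Cost Integer Dual Network Flow Problem. Management Science **49** (2003) 950–964.

[2] Černý, M.; M. Hladík; M. Rada: Walks on Hyperplane Arrangements and Optimization of Piecewise Linear Functions. arXiv:1912.12750, 2020.

[3] Cleef, H. J.: A Solution Procedure for the Two-Stage Stochastic Program with Simple Recourse. Zeitschrift für Operations Research **25** (1981) 1–13. (Cited after [4].)

[4] Cleef, H. J.; W. Gaul: Project Scheduling via Stochastic Programming. Math. Operationsforsch. Statist., Ser. Optimization **13** (1982) 449–468.

[5] Dantzig, G. B.; L. R. Ford; D. R. Fulkerson: A Primal-Dual Algorithm for Linear Programs. In: Linear Inequalities and Related Systems. Princeton University Press, 1956, 171–181.

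[6] Ford, L. R.; D. R. Fulkerson: Flows in Networks. Princeton University Press, 1962.

[7] Fourer, R.: A Simplex Algorithm for Piecewise-Linear Programming II: Finiteness, Feasibility and Degeneracy. Mathematical Programming **41** (1988) 281–315.

[8] Fulkerson, D. R.: A Network Flow Computation for Project Cost Curves. Management Science **7** (1961) 167–178.

[9] Geoffrion, A. M.: Elements of Large-Scale Mathematical Programming. Management Science **16** (1970) 652–691.

[10] Kolmogorov, V.; A. Shioura: New Algorithms for Convex Cost Tension Problem with Application to Computer Vision. Discrete Optimization **6** (2009) 378–393.

[11] Meyer, R. R.: Two-Segment Separable Programming. Management Science **25** (1979) 385–395.

[12] Minty, G. J.: Monotone Networks. Proc. Roy. Soc. London A **257** (1960) 194–212.

[13] Wolfe, P.: A Technique for Resolving Degeneracy in Linear Programming. J. SIAM **11** (1963) 205–211.
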